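# How Much Rank Do Dense Subgraphs Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank algorithms for Densest $k$-Subgraph replace the adjacency matrix by its truncated eigendecomposition. We ask for the smallest rank of *any* matrix that preserves the edge density between every two sets of $k$ vertices. At constant accuracy, truncation and weak regularity give rank $O((n/k)^2)$. We give a randomized polynomial-time construction of rank $O((n/k)\log^2(n/k))$ for every graph. In particular, for $k=\sqrt n$ the rank drops from order $n$ to order $\sqrt n\log^2 n$.

The bound is optimal up to a logarithm, and up to a factor $\log\log(n/k)$ when $k\ge\sqrt n\log n$. Its degree-dependent form is optimal up to a constant, including both logarithms. The saving is impossible for any matrix that approximates the graph in Frobenius norm. Under the planted clique conjecture, no efficient algorithm can improve the rank by more than a logarithm, even on graphs for which rank two suffices.

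## 1. Introduction

Let $A$ be the adjacency matrix of a graph on $n$ vertices with at least one edge. The *Densest $k$-Subgraph* problem (DkS) and its bilinear relaxation (DBkS) are

$$\mathsf{opt}=\frac1k\max_{|S|=k}\mathbf 1_S^TA\mathbf 1_S,\qquad \mathsf{opt}^{\mathsf B}=\frac1k\max_{|X|=|Y|=k}\mathbf 1_X^TA\mathbf 1_Y .$$

Papailiopoulos, Mitliagkas, Dimakis and Caramanis (2014) solve DBkS exactly on any matrix of rank $d$ in time $n^{O(d)}$. They apply their solver, the *Spannogram*, to the rank-$d$ truncation $A_d$ of the eigendecomposition. Their guarantee for DBkS uses only that $A-A_d$ is small in the norm

$$\|M\|_{(k)}=\frac1k\max_{|X|,|Y|\le k}|\mathbf 1_X^TM\mathbf 1_Y| .$$

We call a real matrix $B$ a *$\tau$-surrogate* if $\|A-B\|_{(k)}\le\tau$, and write $\mathsf{rk}_k(A,\tau)$ for the least rank of one. How large can this rank be, and is truncation the right way to attain it?

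Let $V$ be the sum of the degrees. The squared eigenvalues sum to $V$, so truncation gives $\mathsf{rk}_k(A,\tau)\le V/\tau^2$. For a dense graph and $\tau=\epsilon k$, this has order $(n/\epsilon k)^2$. It is vacuous once $k\le\sqrt n$.

**Our Contributions.** We show that, up to logarithms, only the $k$ largest degrees matter. Let $V_k$ be their sum, and put

$$L=\log(eV/V_k)\le\log(en/k).$$

Throughout, $c,C>0$ and the constants implicit in $\lesssim$ and $\asymp$ are absolute.

**Theorem 1.** *For every graph, $k\le n$, $\tau>0$ and $\eta\in(0,1)$, Algorithm 1 outputs a symmetric matrix of rank at most $C(V_k/\tau^2)\,L\,(L+\log(1/\eta))$. With probability at least $1-\eta$, it is a $\tau$-surrogate. In particular,*

$$\mathsf{rk}_k(A,\tau)\lesssim\frac{V_k}{\tau^2}L^2\qquad\text{and}\qquad \mathsf{rk}_k(A,\epsilon k)\lesssim\frac{n}{\epsilon^2k}\log^2\frac{en}{k}.$$

Since $V_kL^2\le2V$, this is never worse than $V/\tau^2$ by more than a constant. For regular graphs it is better by a factor of order $(n/k)/\log^2(en/k)$.

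**Optimality.** The dependence on $n$, $k$ and $\epsilon$ is right up to one logarithm.

**Theorem 2.** *For all $1\le k\le cn$ and $0<\epsilon\le c$, some graph on $n$ vertices has*

$$\mathsf{rk}_k(A,\epsilon k)\ge c\min\Big\{n,\ \frac{n}{\epsilon^2k}\log\frac nk\Big\}.$$

The second logarithm in Theorem 1 counts scales of eigenvalues. It cannot be removed.

**Theorem 3.** *(a) There are graphs and sizes $k$, with $n/k\to\infty$, such that for $\tau=k/100$,*

$$\mathsf{rk}_k(A,\tau)\ge c\,\frac{V_k}{\tau^2}\log^2\frac nk .$$

*(b) For all $\sqrt n\log n\le k\le cn$, some graph on $n$ vertices has*

$$\mathsf{rk}_k(A,k/400)\ge c\,\frac nk\cdot\frac{\log^2(n/k)}{\log\log(n/k)} .$$

**Good surrogates are far from the graph.** The usual low-rank approximations cannot achieve Theorem 1, however they are analyzed.

**Theorem 4.** *Let $q\ge4$ be a power of two, let $k$ be a multiple of $q$, and let $n=qk$. There is a graph on $n$ vertices whose $(k/8)$-surrogates all satisfy*

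$$\operatorname{rank}(B)\cdot\|B\|_F^2\ge\frac{n^4}{256k^2}.$$

Thus $\|B\|_F=O(n)$ forces rank $\Omega((n/k)^2)$. This covers truncation, orthogonal projections of $A$, greedy cut decompositions, and all matrices with bounded entries. For $k=\sqrt n$, a surrogate of rank $O(\sqrt n\log^2n)$ must have Frobenius norm $\Omega(n^{5/4}/\log n)$. In that norm it approximates $A$ worse than the zero matrix does.

**Computational limits.** One could hope to find a much smaller rank whenever the input graph admits one. This is as hard as planted clique.

**Theorem 5.** *Let $n=k^8$. Suppose that, for all large $k$, a randomized polynomial-time algorithm does the following. Given a graph with $\mathsf{rk}_k(A,k^{2/3})\le2$, it outputs with probability at least $1-1/n$ a $(k/1000)$-surrogate of rank at most $c(n/k)\log n$. Then a planted clique of expected size $N^{6/13}$ in $G(N,1/2)$ can be detected in randomized polynomial time with error probability $o(1)$.*

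Here each vertex joins the planted clique independently. The planted clique conjecture rules out such a test for every exponent below $1/2$. For comparison, Theorem 1 achieves rank $O((n/k)\log^2n)$ on all graphs, with the same accuracy and success probability.

### 1.1. Related work

*Regularity lemmas:* The cut decomposition of Frieze & Kannan (1999), with $d$ terms, has error at most $\|A\|_F\sqrt{|X||Y|/d}$ on $X\times Y$. This gives the same rank $V/\tau^2$ as truncation. Bodwin & Vempala (2019) develop a general theory of such greedy projections. We know of no earlier bound of order $o((n/k)^2)$ for all graphs with $\sqrt n\le k=o(n)$.

*Approximate rank:* For $k=1$, our quantity is the $\epsilon$-rank, which Alon et al. (2013) applied to dense subgraphs. Random projection gives entrywise error $\delta$ at rank $O(\Delta\log n/\delta^2)$, where $\Delta$ is the maximum degree (see Lee & Shraibman, 2009). Taking $\delta=\tau/k$ gives a surrogate of rank $O(k^2\Delta\log n/\tau^2)$. Since $V_k\le k\Delta$, Theorem 1 saves a factor $k$, up to a logarithm.

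*Sketches and widths:* For the identity matrix, our sketching step is the Gaussian restricted isometry property (Candès & Tao, 2005). Extensions to general sets (Klartag & Mendelson, 2005) can handle one band of comparable eigenvalues. Random subspaces and dyadic decompositions are classical in the theory of widths (Maiorov, 1975; Kashin, 1977; Gluskin, 1984). We control all bands simultaneously through the degrees, and show that different bands can require separate dimensions.

*Lower bound tools:* We use the counting argument of Kővári, Sós & Turán (1954), sign-pattern counting as in Alon, Frankl & Rödl (1985), and the trace bound for rank (see Alon, 2009). Amplification of small advantages for planted clique is studied by Hirahara & Shimizu (2024).

## 2. Proposed Algorithm

### 2.1. Surrogates through spectral bands

Let $A=\sum_i\lambda_iv_iv_i^T$ be an eigendecomposition.

**Step 1:** *Keep the very large eigenvalues and discard the very small ones.* There are at most $V_k/\tau^2$ of the former. The latter cost at most $\tau/2$ in accuracy.

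**Step 2:** *Sketch the rest, one band at a time.* A band may contain about $V/\tau^2$ eigenvalues. We replace it by an unbiased estimate of rank about $V_kL/\tau^2$.

**Algorithm 1** `surrogate`$(A,k,\tau,\eta)$

1. If $\tau^2\ge V_k$, output $0$.
2. Set $j=\lceil\frac12\log_2(V/V_k)\rceil$, $p=L+\log(1/\eta)$ and $r=\lceil C_1pV_k/\tau^2\rceil$, where $C_1\ge1$ is a large constant.
3. Set $A_{\rm top}=\sum_{|\lambda_i|>2^j\tau}\lambda_iv_iv_i^T$.
4. For each band $s=(\sigma_s,\mu_s)\in\{\pm1\}\times\{\tau,2\tau,\dots,2^j\tau\}$, draw an independent $r\times n$ standard Gaussian matrix $G_s$ and set
$$Q_s=\sum_{i:\ \mu_s/2<\sigma_s\lambda_i\le\mu_s}|\lambda_i|^{1/2}v_iv_i^T .$$
5. **Output:** $B=A_{\rm top}+\frac1r\sum_s\sigma_sQ_sG_s^TG_sQ_s$.

**Computational Complexity.** If $r\ge n$ we may output $A$ itself. Otherwise the algorithm needs one eigendecomposition and $O(L)$ matrix products, so it uses polynomially many arithmetic operations.

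### 2.2. Approximation Guarantees

Maximizing either objective on a $\tau$-surrogate loses at most $2\tau$ on $A$. The worst-case loss of the rank-$d$ Spannogram for DBkS therefore improves from $2\sqrt{V/d}$ to $O(L\sqrt{V_k/d})$. We also get a relative guarantee with no assumption on the graph.

**Corollary 1.** *For every graph, $2\le k\le n$ and $\epsilon\in(0,1/2)$, there is an $(\epsilon\cdot\mathsf{opt})$-surrogate of rank*

$$O\Big(\frac{n}{\epsilon^2\,\mathsf{opt}}\log^2\frac{en}k\Big).$$

*Its maximizers for DkS and DBkS achieve at least $1-2\epsilon$ times the respective optimum on $A$.*

**Remark 1.** The proof of Theorem 1 bounds the operator norm of every $k\times k$ submatrix of $A-B$. It applies to any real symmetric matrix, with squared row norms in place of degrees.

## 3. The Lower Bound Framework

Rank is usually bounded from below through the Frobenius norm. A surrogate can have very large entries, so we first extract the Euclidean information that $\|\cdot\|_{(k)}$ does provide.

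**Lemma 1.** *Let $M$ have $N$ rows and satisfy $\|M\|_{(k)}\le\tau$. Let $\ell,q$ be positive integers with $\max\{k/N,\ell/q\}\le e^{-\ell}$. Let $y_1,\dots,y_q$ be $\{0,\pm1\}$-vectors with disjoint supports, each of size at most $k/\ell$. Write*

$$R=[My_1\ \cdots\ My_q]=R'+R'',$$

*where $R''$ holds the entries of magnitude greater than $2\tau$ and $R'$ holds the rest. Then*

$$\|R'\|_F^2\le132\,Nq\,\tau^2/\ell^2 .$$

*Moreover, each column of $R''$ has at most $2k$ nonzero entries and $\ell_1$-norm at most $4k\tau$.*

Taking $\ell\asymp\log(N/k)$ produces one logarithm. For Theorem 2 we apply the lemma to a blow-up of a rigid matrix. For Theorem 3 we build one block for each spectral scale. The lemma shows that different blocks interact weakly, and a weighted trace then shows that their ranks add. For Theorem 5, the lemma shows that a surrogate of small rank cannot correlate with typical edges of a random graph. It must still correlate with the edges of a planted clique, and this gives a test.

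## 4. Limitations

Our improvement concerns rank. We do not claim the fastest additive approximation for DkS: sampling achieves error $\epsilon k$ in time $n^{O(\log\Delta/\epsilon^2)}$ (Barman, 2015). Our error bound holds with high probability, whereas $|\lambda_{d+1}|$ is a deterministic certificate and may be smaller on a particular graph. Finally, in terms of $n$ and $k$ alone, the factor $\log\log(n/k)$ between Theorems 1 and 3(b) remains open.

---

# Supplemental Material

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. We repeatedly use

$$|\langle P,B\rangle|\le\|P\|\sqrt{\operatorname{rank}B}\,\|B\|_F. \tag{1}$$

## A. Proof of Theorem 1: Sketching All Bands Together

Let $T$ be the set of unit vectors with at most $k$ nonzero entries. Define

$$|z|_T=\sup_{x\in T}\langle z,x\rangle,\qquad \|M\|_T=\sup_{x,y\in T}x^TMy\ \ge\ \|M\|_{(k)} .$$

For $y\in T$ we have $\|Ay\|^2\le V_k$, which settles the case $\tau^2\ge V_k$. Assume now that $\tau^2<V_k$, and put $w=\sqrt{pV_k}$. Then $r\ge w^2/\tau^2\ge p\ge1$.

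We use three standard facts about centered Gaussian processes (see Vershynin, 2018).

- *Sudakov–Fernique.* If the increments of one process have variances at most those of another, then its expected supremum is at most that of the other.
- *Concentration.* If all variances are at most $\sigma^2$, then $\|\sup Z-\mathbb E\sup Z\|_{L_p}\lesssim\sigma\sqrt p$.
- *Chevet.* For an $r\times n$ standard Gaussian matrix $G$, a standard Gaussian vector $g$ and a bounded set $S$,
$$\mathbb E\sup_{u\in S}\|Gu\|\lesssim\sqrt r\sup_{u\in S}\|u\|+\mathbb E\sup_{u\in S}\langle g,u\rangle .$$

**Proposition 1.** *If $z$ is a centered Gaussian vector with covariance $\preceq A^2$, then $\big\||z|_T\big\|_{L_p}\lesssim w$.*

*Proof.* We have $\mathbb Ez_i^2\le(A^2)_{ii}=\deg_i$. Order the degrees decreasingly, and put $a=V_k/k$ and $t=4\log(V/V_k)$. Since $|z|_T^2$ is the sum of the $k$ largest $z_i^2$,

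$$|z|_T^2\le\sum_{i\le k}z_i^2+kat+\sum_{i>k}z_i^2\,\mathbb 1\{z_i^2>at\}.$$

For $i>k$ we have $\deg_i\le a$. With $\gamma$ standard normal, the $i$-th term of the last sum therefore has mean at most

$$\deg_i\,e^{-t/4}\,\mathbb E\big[\gamma^2e^{\gamma^2/4}\big]\le3\deg_i\,V_k/V .$$

Hence $\mathbb E|z|_T^2\le(4+t)V_k=4LV_k\le4w^2$. Each $\langle z,x\rangle$ with $x\in T$ has variance at most $V_k$, so concentration finishes the proof. ∎

*Rank.* There are $2(j+1)\le4L$ bands, and $A_{\rm top}$ has rank at most $V/(2^j\tau)^2\le V_k/\tau^2$. So $\operatorname{rank}B\le V_k/\tau^2+4Lr$, as required.

*Decoupling.* We have $\|A-\mathbb EB\|\le\tau/2$, so it remains to bound $\|B-\mathbb EB\|_T$. By construction,

$$\|Q_s\|^2\le\mu_s,\qquad\sum_s\mu_sQ_s^2\preceq2A^2 . \tag{2}$$

If $\tilde G$ is an independent copy of $G$, then $G_\pm=(G\pm\tilde G)/\sqrt2$ are independent standard Gaussian matrices, and

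$$G^TG-\tilde G^T\tilde G=G_+^TG_-+G_-^TG_+ .$$

Apply this in each band, absorbing the sign $\sigma_s$ into $G_-$. Jensen's inequality gives

$$\big\|\,\|B-\mathbb EB\|_T\big\|_{L_p}\le\frac2r\Big\|\sup_{x,y\in T}Z_{x,y}\Big\|_{L_p},\qquad Z_{x,y}=\sum_s\langle G_sQ_sx,\,G'_sQ_sy\rangle, \tag{3}$$

where the $G'_s$ are independent copies of the $G_s$.

*Comparison.* Let

$$\alpha_s=\sup_{x\in T}\|G_sQ_sx\|/\sqrt{\mu_s},\qquad\alpha=\max_s\alpha_s .$$

Condition on all the $G_s$. Then $Z$ is a Gaussian process, and by (2) its variances are at most $2\alpha^2\|Ay\|^2\le2\alpha^2V_k$. The increment $Z_{x,y}-Z_{x',y'}=Z_{x,y-y'}+Z_{x-x',y'}$ has variance at most

$$2\sum_s\mu_s\Big(\alpha^2\|Q_s(y-y')\|^2+\|G_sQ_s(x-x')\|^2\Big).$$

This is the increment variance of the process $\sqrt2\,(\alpha\langle z,y\rangle+\langle z',x\rangle)$, where

$$z=\sum_s\sqrt{\mu_s}\,Q_sg_s,\qquad z'=\sum_s\sqrt{\mu_s}\,Q_sG_s^Th_s,$$

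and $g_s\in\mathbb R^n$, $h_s\in\mathbb R^r$ are independent standard Gaussian vectors. By (2), $z$ has covariance $\preceq2A^2$. Sudakov–Fernique, concentration and Proposition 1 give

$$\|\sup Z\|_{L_p(G')}\lesssim\alpha w+\mathbb E_h|z'|_T .$$

For fixed $h$ and random $G$, the vector $z'$ is Gaussian with covariance $\sum_s\mu_s\|h_s\|^2Q_s^2\preceq2\beta^2A^2$, where $\beta=\max_s\|h_s\|$. Minkowski's inequality and Proposition 1 now give

$$\|\sup Z\|_{L_p}\lesssim w\,(\|\alpha\|_{L_p}+\mathbb E\beta). \tag{4}$$

*Conclusion.* Since $\mu_s\ge\tau$, the vector $Q_sg_s/\sqrt{\mu_s}$ has covariance $\preceq2A^2/\tau^2$. Chevet's inequality, Proposition 1 and concentration yield

$$\|\alpha_s\|_{L_p}\lesssim\sqrt r+w/\tau+\sqrt p\lesssim\sqrt r .$$

Also $\big\|\|h_s\|\big\|_{L_p}\lesssim\sqrt r$. Taking a maximum over at most $4p$ bands multiplies these bounds by at most $(4p)^{1/p}\le4$. By (3) and (4),

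$$\big\|\,\|B-\mathbb EB\|_T\big\|_{L_p}\lesssim w/\sqrt r ,$$

with a constant independent of $C_1$. For large $C_1$ the left side is at most $\tau/(2e)$. By Markov's inequality, $\|B-\mathbb EB\|_T>\tau/2$ has probability at most $e^{-p}\le\eta$.

The two final bounds in the theorem follow from $\eta=1/2$ and $V_k\le kn$. ∎

**Proof of Corollary 1.** The $\lfloor k/2\rfloor$ largest degrees sum to at least $V_k/3$. Complete these vertices to a $k$-set $S$ uniformly at random. Every vertex lies in $S$ with probability at least $k/(2n)$, so $\mathbb E\,\mathbf 1_S^TA\mathbf 1_S\ge kV_k/(6n)$. Thus $V_k\le6n\cdot\mathsf{opt}$. Apply Theorem 1 with $\tau=\epsilon\cdot\mathsf{opt}$, and use $\mathsf{opt}\le\mathsf{opt}^{\mathsf B}$. ∎

## B. Proof of Lemma 1: Tails of the Error Matrix

A sum of at most $\ell$ of the $y_a$ is a difference of two indicators of sets of size at most $k$. Hence every submatrix of $R$ with at most $k$ rows and at most $\ell$ columns has sum at most $2k\tau$ in magnitude. Applying this to one column, separately for each sign, proves the claims about $R''$.

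Fix an integer $1\le j\le\ell$. Let $d_i$ count the entries greater than $2\tau/j$ in row $i$ of $R$. No $k\times j$ submatrix consists entirely of such entries, so $\sum_i\binom{d_i}j\le k\binom qj$. Also

$$\binom{d_i}j\Big/\binom qj\ge\Big(\frac{(d_i-j)_+}q\Big)^j .$$

By Jensen's inequality, the fraction of such entries is at most $(k/N)^{1/j}+j/q\le2e^{-\ell/j}$. The same holds for entries less than $-2\tau/j$.

For real $1\le u\le\ell$, take $j=\lceil\ell/u\rceil\le2\ell/u$. The fraction of entries of magnitude greater than $2\tau u/\ell$ is then at most $4e^{-u/2}$. For $u>\ell$, the matrix $R'$ has no such entries. Therefore

$$\frac{\|R'\|_F^2}{Nq}\le\frac{4\tau^2}{\ell^2}\Big(1+\int_0^\infty8ue^{-u/2}\,du\Big)=\frac{132\,\tau^2}{\ell^2}.\qquad∎$$

## C. Proof of Theorem 2: Blowing Up a Rigid Matrix

**Proposition 2.** *There is $c_1>0$ with the following property. For every $m\ge1/c_1$, some $H\in\{0,1\}^{m\times m}$ differs from every real matrix of rank at most $c_1m$ by at least $1/2$ in at least $m^2/4$ entries.*

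*Proof.* Warren's theorem says that $P\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(8eDP/v)^v$ sign patterns in $\{-,0,+\}^P$ (Warren, 1968; in this form, Alon, 1995).

Let $d=\lfloor c_1m\rfloor$. The entries of a matrix of rank at most $d$ are quadratic polynomials in $2dm$ variables. Thresholding at $1/2$ therefore yields at most $(8em/d)^{2dm}\le2^{0.1m^2}$ Boolean matrices, for small $c_1$. A Hamming ball of radius $m^2/4$ has at most $2^{0.82m^2}$ elements. So these balls do not cover all Boolean matrices. ∎

Set

$$\ell=\min\Big\{k,\Big\lfloor\log\frac n{4k}\Big\rfloor\Big\},\quad b=\Big\lceil\frac{2\cdot10^6\epsilon^2k}\ell\Big\rceil,\quad t=\Big\lfloor\frac k{\ell b}\Big\rfloor,\quad q=\Big\lfloor\frac n{2tb}\Big\rfloor,$$

and let $m=qt$ and $N=mb$. For small $c$ we have $b\le k/\ell$, so $t\ge1$ and $k/(2\ell)\le tb\le k/\ell$. It follows that $n/4\le N\le n/2$, that $m\ge1/c_1$, and that $\ell/q\le k/N\le e^{-\ell}$.

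Take the bipartite graph of $H$, replace each vertex by a cluster of $b$ copies, and add isolated vertices to reach $n$. Suppose $B$ is an $\epsilon k$-surrogate of rank at most $c_1m$. Let $M$ be the left-by-right $N\times N$ block of $A-B$.

Call a pair (row $i$, right cluster $Y$) *bad* if $|(M\mathbf 1_Y)_i|\ge b/2$. Averaging the columns of $B$ over each right cluster, and choosing one row from each left cluster, gives an $m\times m$ matrix of rank at most $c_1m$. Proposition 2 applies to every such choice, so at least a quarter of all pairs are bad.

Split the right clusters into $q$ groups of $t$. By averaging, at least $1/7$ of the pairs (row, group) contain at least $t/8$ bad pairs. Let $y_a$ be the sum of the cluster indicators in group $a$, with independent random signs. For each of these pairs $(i,a)$,

$$\mathbb E(My_a)_i^2\ge tb^2/32 .$$

The fourth moment of a random signed sum is at most three times its squared variance. By the Paley–Zygmund inequality, $(My_a)_i^2\ge tb^2/64$ with probability at least $1/12$. Fix signs for which this holds for at least $1/84$ of all pairs $(i,a)$.

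Apply Lemma 1. The matrix $R''$ occupies at most a fraction $2k/N\le8c$ of the entries. So at least $1/100$ of the entries of $R'$ have square at least $tb^2/64$, and

$$\frac{kb}{12800\,\ell}\le\frac{tb^2}{6400}\le\frac{132\,\epsilon^2k^2}{\ell^2}.$$

This contradicts the choice of $b$. Hence $\mathsf{rk}_k(A,\epsilon k)>c_1m\ge c_1n/(4b)$.

If $b=1$, this is $\Omega(n)$. Otherwise $\ell<k$, so $\ell\asymp\log(n/k)$ and $b\lesssim\epsilon^2k/\log(n/k)$. ∎

## D. Proof of Theorem 3: Ranks Add Across Scales

### D.1. The graph

Let $q=2^\nu$ with $\nu$ large, and let $\ell$ be the power of two in $(\nu/4,\nu/2]$. Put $k=\ell q$ and $\tau=k/100$. We use two parameter settings:

- (a) $J=\lfloor\nu/4\rfloor$, $g=1$, $\rho=2$;
- (b) $J=g=\lfloor\nu/(5\log_2\nu)\rfloor$, $\rho=\ell$.

For $1\le t\le J$, let $s_t=\rho^{2t}$ and $D_t=q/(16s_t)$. In both settings, $\rho\ge2g$, $gs_t\le\sqrt q$, and $D_t$ is a power of two with $D_t\ge\ell^2$.

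Let $S_t$ be the $q\times q$ block-diagonal matrix whose blocks are copies of the Hadamard matrix $((-1)^{x\cdot y})$ of order $D_t$. It has three properties.

1. The matrix $S_t/\sqrt{D_t}$ is orthogonal.
2. At least half of its $qD_t$ nonzero entries equal $+1$.
3. Its nonzero entries can be partitioned into $\ell\times\ell$ submatrices of rank one. To see this, vary the first $\log_2\ell$ bits of $x$ and the next $\log_2\ell$ bits of $y$, and fix all other bits.

The vertex set consists of $J$ left and $J$ right copies of the plane $\mathbb F_q^2$. Each plane has $q+1$ parallel classes of $q$ lines, and lines from different classes meet in exactly one point. Link left plane $t$ to $g$ right planes: to the $t$-th in setting (a), and to all of them in setting (b).

For each link of left plane $t$, choose $s_t$ pairs consisting of a parallel class in the left plane and a parallel class in the right plane. Among these $gs_t$ *pairs of scale $t$*, use no class twice. For each pair, with lines $\Lambda_1,\dots,\Lambda_q$ and $\Lambda'_1,\dots,\Lambda'_q$, include all edges of $\Lambda_i\times\Lambda'_j$ whenever $S_t(i,j)=+1$. The graph is the union of these rectangles. Between any two planes, all degrees are at most $s_tD_tq=q^2/16$.

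For a line $\Lambda$ in a plane $\Pi$, let $\tilde{\mathbf 1}_\Lambda=\mathbf 1_\Lambda-\mathbf 1_\Pi/q$. Let $U_t$ have as its columns the vectors $\tilde{\mathbf 1}_\Lambda/\sqrt q$ for the left lines of scale $t$. Define $W_t$ from the right lines, in matching order.

The columns from one class form a tight frame, with frame constant one, for the mean-zero functions on the plane that are constant on its lines. These spaces are orthogonal for different classes. So $U_t$ and $W_t$ have operator norm one, and their rows have squared norm at most $gs_t/q\le q^{-1/2}$.

Finally, let $O_t=I_{gs_t}\otimes S_t/\sqrt{D_t}$, an orthogonal matrix.

### D.2. Trace and Frobenius norm

Let $B$ be a $\tau$-surrogate and let $M=A-B$.

**Claim 1.** $\langle O_t,\,U_t^TBW_t\rangle\ge g\sqrt{s_t}\,q^{5/2}/24$.

*Proof.* Fix a pair of scale $t$. If $S_t(i,j)=+1$, then $\Lambda_i\times\Lambda_j'$ contains $q^2$ edges. If $S_t(i,j)=-1$, its edges come from the other pairs of the same link. Each of their rectangles contributes one edge, for a total of at most $s_tqD_t=q^2/16$.

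By the degree bound, centering the two indicators changes an edge count by at most $q^2/8$. So the average of $S_t(i,j)\,\tilde{\mathbf 1}_{\Lambda_i}^TA\tilde{\mathbf 1}_{\Lambda'_j}$ over the nonzero entries of $S_t$ is at least

$$\Big(\frac12-\frac1{32}-\frac18\Big)q^2=\frac{11}{32}q^2 .$$

We next bound the same average for $M$. The set $K=\{x:\|x\|_\infty\le1,\ \|x\|_1\le k\}$ is the convex hull of the $\{0,\pm1\}$-vectors with at most $k$ nonzero entries. Hence $|x^TMy|\le4k\tau$ on $K\times K$. A signed sum of $\ell$ centered parallel lines lies in $2K$. Each $\ell\times\ell$ block from property 3 therefore contributes at most $16k\tau=0.16\,\ell^2q^2$ in magnitude.

The average for $B$ is thus at least $(11/32-0.16)q^2\ge q^2/6$. Summing over the pairs,

$$\langle O_t,U_t^TBW_t\rangle\ge\frac{gs_t\cdot qD_t}{q\sqrt{D_t}}\cdot\frac{q^2}6=\frac{g\sqrt{s_t}\,q^{5/2}}{24}.\qquad∎$$

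**Claim 2.** $\|U_t^TBW_u\|_F^2\lesssim g\min\{s_u,\,gs_t\}\,q^4$.

*Proof.* The relevant block of $A$ has $gq^4$ entries, so $\|U_t^TAW_u\|_F^2\le gq^4$. It remains to treat $M$.

Fix one right class of scale $u$. Apply Lemma 1 to the $N=q^2$ rows of left plane $t$, with the $q$ line indicators as the $y_a$. This is allowed because $k/N=\ell/q\le e^{-\ell}$. Use the operator norm of $U_t$ on $R'$, and its row norms on $R''$:

$$\|U_t^TR\|_F^2\lesssim q^3\,\frac{\tau^2}{\ell^2}+q\,(k\tau)^2q^{-1/2}\lesssim q^5+\ell^4q^{9/2}\lesssim q^5 .$$

Centering and normalizing the line indicators multiplies $R$ on the right by a matrix of norm $q^{-1/2}$. So each of the $gs_u$ right classes contributes $O(q^4)$ to $\|U_t^TMW_u\|_F^2$.

The same argument applies to $M^T$, with one of the $gs_t$ left classes and one of the $g$ right planes supporting $W_u$. This gives the alternative bound $O(g^2s_tq^4)$. ∎

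Form the square block matrix $F$ with blocks

$$F_{tu}=(s_ts_u)^{-1/4}\,O_t^TU_t^TBW_u .$$

It factors through $B$, so $\operatorname{rank}F\le\operatorname{rank}B$. Claim 1 gives $\operatorname{tr}F\ge Jgq^{5/2}/24$. Claim 2 and $\rho\ge2g$ give

$$\|F\|_F^2\lesssim gq^4\Big(\sum_{u\le t}\rho^{u-t}+\sum_{u>t}g\rho^{t-u}\Big)\lesssim gJq^4 .$$

By (1) with $P=I$,

$$\operatorname{rank}B\ge\frac{(\operatorname{tr}F)^2}{\|F\|_F^2}\gtrsim gJq. \tag{5}$$

### D.3. The two bounds

In setting (a), $n=2Jq^2$ and $V_k/\tau^2\lesssim q^2/k=q/\ell$. Also $\log(n/k)\asymp\ell\asymp J$. So (5) proves part (a).

In setting (b), call the parameters of the construction $n_0=2Jq^2$ and $k_0=\ell q$. Then $n_0/k_0\asymp2^\nu/\log\nu$, and (5) has order $(n_0/k_0)\,\nu^2/\log\nu$.

Given $n$ and $k$, choose the largest $\nu$ with $n_0/k_0\le n/k$. Then $\nu$ is large and $n_0/k_0\asymp n/k$. Moreover,

$$k_0\lesssim(n/k)\log n\log\log n\le\sqrt n\log\log n,$$

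so $k_0\le k$. Replace every vertex by $b=\lfloor k/k_0\rfloor\ge k/(2k_0)$ copies, and add isolated vertices to reach $n$.

Averaging a $(k/400)$-surrogate of this graph over the clusters does not increase its rank. The resulting matrix has error at most $k^2/(400b^2k_0)\le k_0/100$ in $\|\cdot\|_{(k_0)}$ for the original graph. Now (5) proves part (b). ∎

## E. Proof of Theorem 4: Surrogates of Bounded Norm

Replace each point of $\mathbb F_q^2$ by $k/q$ copies, so that each line has $k$ vertices. Choose $s=q/4$ parallel classes, and make each of their lines a clique. Summing over these $sq$ lines, let

$$P=\frac1k\sum_\Lambda\mathbf 1_\Lambda\mathbf 1_\Lambda^T-\frac sn\mathbf 1\mathbf 1^T .$$

As in Section D.1, this is a sum of $s$ mutually orthogonal projections, so $\|P\|=1$.

Let $B$ be a $\tau$-surrogate with $\tau=k/8$. For each chosen line, $\mathbf 1_\Lambda^TB\mathbf 1_\Lambda/k\ge k-1-\tau$. All degrees are at most $sk$, and the vertices split into $q$ sets of size $k$. So $\mathbf 1^TB\mathbf 1\le nsk+q^2k\tau$. Therefore

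$$\langle P,B\rangle\ge sq(k-1-2\tau)-s^2k\ge\frac{sqk}4=\frac{n^2}{16k},$$

and (1) finishes the proof. ∎

## F. Proof of Theorem 5: From Surrogates to Planted Clique

In the planted instance on $N$ vertices, each vertex joins the clique with probability $\theta=N^{-7/13}$. Put $k=\lfloor N^{1/13}\rfloor$, $n=k^8$ and $\tau=k/1000$. Then $\theta n=(1+o(1))k$.

We may assume that the algorithm relabels its input uniformly at random and always stops within its time bound. For an $n$-vertex input with output $B$, write

$$M=A-B,\qquad S=2A-\mathbf 1\mathbf 1^T,\qquad\tilde B=2B-\mathbf 1\mathbf 1^T=S-2M .$$

Our statistic $\xi$ is $\tilde B_{12}$, clipped to $[-k^2,k^2]$, or $0$ if there is no output. When the algorithm succeeds, $|M_{ij}|\le k\tau$ for all $i,j$, so no clipping occurs. Events of probability $O(1/n)$ change $\mathbb E\xi$ by $o(1)$.

We compare two distributions on $n$-vertex graphs.

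- $\mathcal D_0$ is $G(n,1/2)$ conditioned on the edge $\{1,2\}$.
- $\mathcal D_1$ is $G(n,1/2)$ with a clique planted on a set $K$. This set contains $1$ and $2$, and every other vertex independently with probability $\theta/4$.

By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$, the matrix $\frac12\mathbf 1\mathbf 1^T$ is an $O(\sqrt{k\log n})$-surrogate for $G(n,1/2)$. The same holds for $\frac12(\mathbf 1\mathbf 1^T+\mathbf 1_K\mathbf 1_K^T)$ under $\mathcal D_1$. So in both cases the algorithm succeeds with probability $1-O(1/n)$.

**Claim 3.** $\mathbb E_{\mathcal D_1}\xi\ge0.8-o(1)$.

*Proof.* With probability $1-O(1/n)$, we have $k/5+1\le|K|\le k$ and the algorithm succeeds. On this event, for a uniformly random $X\subseteq K$,

$$\Big|\sum_{i\ne j\in K}M_{ij}\Big|=4\,\big|\mathbb E_X\mathbf 1_X^TM\mathbf 1_{K\setminus X}\big|\le4k\tau .$$

So the average of $\tilde B_{ij}=1-2M_{ij}$ over distinct $i,j\in K$ is at least $1-200\tau/k=0.8$. Given $K$, all these entries have the same distribution. ∎

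**Claim 4.** *For small enough $c$, $\mathbb E_{\mathcal D_0}\xi\le0.2+o(1)$.*

*Proof.* We first bound $\|M\|_F$ when the algorithm succeeds. Take $\ell=\lfloor\frac12\log n\rfloor$, and partition the columns into $q\asymp n\ell/k$ sets of size at most $k/\ell$. Let $y_a$ have independent random signs on the $a$-th set. Then $\mathbb E\|R\|_F^2=\|M\|_F^2$, and Lemma 1 gives

$$\|M\|_F^2\lesssim nq\tau^2/\ell^2+q(k\tau)^2\lesssim n^2k/\log n .$$

Since $\|S\|_F=n$, the same bound holds for $\|\tilde B\|_F^2$.

Under $G(n,1/2)$, we have $\|S\|\lesssim\sqrt n$ with probability $1-O(1/n)$ (Vershynin, 2018). Since $\operatorname{rank}\tilde B\le c(n/k)\log n+1$, inequality (1) gives $\langle S,\tilde B\rangle\lesssim\sqrt c\,n^2$. Splitting the vertices into $k$-sets gives

$$\mathbf 1^T\tilde B\mathbf 1\le n\|S\|+2(n/k)^2k\tau=(0.002+o(1))\,n^2 .$$

Hence, for small $c$,

$$2\langle A,\tilde B\rangle=\langle S,\tilde B\rangle+\mathbf 1^T\tilde B\mathbf 1\le0.2\,n^2$$

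with probability $1-O(1/n)$.

Finally, $\mathbb E_{\mathcal D_0}\xi=2\,\mathbb E_{G(n,1/2)}[A_{12}\,\xi]$. Averaging over all ordered pairs of distinct vertices, by symmetry, proves the claim. ∎

*The test.* Take $k^5$ disjoint blocks of $n$ vertices from the input. In each block, do the following.

1. Join vertices $1$ and $2$.
2. Resample every other pair containing $1$ or $2$ with a fair coin.
3. Resample every remaining pair that does not lie inside the common neighborhood of $1$ and $2$.

Under either hypothesis the blocks are independent. Without a planted clique, each has law $\mathcal D_0$.

With a planted clique, let $K$ consist of $1$, $2$ and their planted common neighbors. Each vertex $v\ge3$ independently has one of five types: it lies in $K$, or it lies outside $K$ with one of four adjacency patterns to $1,2$. The type probabilities are

$$\Big(\frac\theta4,\ \frac{1-\theta}4,\ \frac14,\ \frac14,\ \frac14\Big).$$

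Under $\mathcal D_1$ they are $\theta/4$, followed by four copies of $(1-\theta/4)/4$. The Kullback–Leibler divergence is $O(\theta^2)$ per vertex. Given the types, the two graph laws agree. By Pinsker's inequality, each block is within total variation distance $O(\theta\sqrt n)=O(k^{-3})$ of $\mathcal D_1$. This changes $\mathbb E\xi$ by $O(1/k)$.

The average of $\xi$ over the blocks has variance at most $k^4/k^5=1/k$. By Claims 3 and 4 and Chebyshev's inequality, comparing this average with $1/2$ gives the right answer with probability $1-o(1)$. ∎
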